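# The number of kernels selected by likelihood basis pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood basis pursuit fits a functional ANOVA model by placing a kernel at every observation and bounding the $L_1$ norms of the coefficients. We ask how many of these kernels it selects. For the Gaussian kernel, binary outputs and fixed bounds, each second order interaction receives at most $(1/8+o(1))(\log n/\log\log n)^2$ of its $n$ kernels with probability tending to one, whether or not the model is correct. If the true function satisfies the bounds with room to spare, this count is asymptotically exact for every interaction, including those absent from the true function. We prove the corresponding law for interactions of any order and for polynomially growing bounds.

## 1. Introduction

Zhang et al. (2004) developed likelihood basis pursuit for nonparametric variable selection, and Gunn and Kandola (2002) studied a related sparse kernel model. Kim and Kim (2004) treated it as a LASSO with several $L_1$ constraints. Its number of features is proportional to the sample size, which was one motivation for their gradient algorithm. With a Gaussian kernel, they obtained a fit containing 8 of 36 possible components. This raises two questions about the underlying estimator: how many kernels does it select, and how are they divided among the components?

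Steinwart (2003) showed that support vector machines keep a positive fraction of noisy observations. Shi et al. (2019) proved that the selected fraction decays polynomially for kernel regression with an $L_q$ penalty, $q<1$. Polyanskiy and Wu (2020) proved a logarithmic bound on the number of atoms of the maximum likelihood Gaussian mixture on the line. Jiang (2026) obtained polylogarithmic bounds in higher dimensions after randomly reweighting the likelihood, and Han et al. (2026) treated the mixture estimator itself in all dimensions.

For Gaussian outputs, the identity of Stein (1981) relates the size of a selected model to its degrees of freedom (Meyer & Woodroofe, 2000; Zou et al., 2007; Tibshirani & Taylor, 2012). We borrow this idea. It does not apply directly here, since binary outputs have no density. Moreover, the kernels are so nearly collinear that a very small perturbation of the outputs might change the selected set.

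In this paper, we determine the number of selected kernels, including its leading constant. Let $D$ be the highest order of interaction and $\lambda_D$ the bound for that order. Each component of order $D$ receives at most

$$\frac{1+o(1)}{D!}\left(\frac{\log(\lambda_D\sqrt n)}{\log\log n}\right)^D$$

kernels, with equality when the true function lies strictly within the bounds. The order $(\log n/\log\log n)^D$ is familiar from bounds on the effective dimension of kernels (see Janz et al., 2026). To our knowledge, no such law was known for the selected set of an $L_1$ kernel estimator. Our results concern the estimator itself, without added noise or weights.

Section 2 gives the setting. Section 3 couples the binary outputs with a vector that has a smooth density. The upper bound is proved in Section 4 and the matching lower bound in Section 5. Section 6 discusses the results.

## 2. Likelihood Basis Pursuit

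Fix integers $1\le D\le p$ and $\gamma>0$, and let $Q=[0,1]^p$. We observe $(y_i,z_i)\in\{0,1\}\times Q$ for $i=1,\dots,n$. A *component* is a set $A\subset\{1,\dots,p\}$ with $1\le|A|\le D$. Write $z_A$ for the coordinates of $z$ in $A$, and let

$$K_A(t,z)=\exp(-\gamma|t-z_A|^2),\qquad t\in[0,1]^A.$$

The *features* form the blocks $\mathcal F_0=\{1\}$ and $\mathcal F_l=\{K_A(z_{iA},\cdot):|A|=l,\ i\le n\}$ for $1\le l\le D$. With $b(s)=\log(1+e^s)$ and $f=\sum_x c_xx$, the estimator minimizes

$$\sum_{i=1}^n\big[b(f(z_i))-y_if(z_i)\big]\quad\text{subject to}\quad\sum_{x\in\mathcal F_l}|c_x|\le\lambda_l,\quad l=0,\dots,D.\tag{1}$$

A feature is *selected* if $c_x\ne0$. Let $N_A$ be the number of selected kernels in component $A$.

**Example 1.** *Additive model.* For $D=1$, problem (1) is an additive logistic regression with $np$ kernels.

**Example 2.** *Second order interactions.* For $D=2$, it is the model in Example 3 and Section 6 of Kim and Kim (2004), with a common kernel scale and their constraint on the intercept.

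We use the following conditions.

**(A1)** The observations are i.i.d. The inputs have a density on $Q$ bounded away from $0$ and $\infty$, and $\pi(z)=\Pr(y=1\mid z)$ is bounded away from $0$ and $1$.

**(A2)** The bounds are nonrandom, and $1/a\le\lambda_l\le n^a$ for a constant $a\ge1$.

**(A3)** There are finite signed measures $\nu_A$ on $[0,1]^A$ and a constant $\theta<1$ such that

$$f_0:=\operatorname{logit}\pi=\beta_0+\sum_A\int K_A(t,\cdot)\,d\nu_A(t),$$

with $|\beta_0|\le\theta\lambda_0$ and $\sum_{|A|=l}\|\nu_A\|_{TV}\le\theta\lambda_l$ for all large $n$.

Only the lower bound needs (A3). Its inequalities are automatic if the bounds tend to infinity, and it always holds for pure noise, $\pi\equiv1/2$. Throughout, we put

$$k_n=\frac{\log(\lambda_D\sqrt n)}{\log\log n}.$$

## 3. Smoothing the Outputs

We identify a function with its vector of values at $z_1,\dots,z_n$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathbb R^n$, while $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Lebesgue $L^2$ and uniform norms on $Q$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. All estimates are for large $n$. Set

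$$m=\lceil(\log n)^p\rceil,\quad \delta=e^{-(\log n)^{p+2}},\quad q=\lceil(\log n)^{2p+2}\rceil,\quad \tau=e^{-q},\quad \bar k=\Big\lceil\frac{(a+2)\log n}{\log\log n}\Big\rceil.$$

Then $q^C=n^{o(1)}$, $\tau^{1/3}=o(\delta)$ and $\delta n^{Cm}\to0$ for every $C$. By Stirling's formula, for fixed $s>0$ and $k\sim sk_n$,

$$k!=(\lambda_D\sqrt n)^{s}\,n^{o(1)},\qquad \bar k!=n^{a+2+o(1)},\qquad C^{k+\bar k}=n^{o(1)}.\tag{2}$$

Let $\mathcal P_k$ be the polynomials of total degree at most $k$. We use three standard facts about $P\in\mathcal P_k$.

**(P1)** $\|\partial_jP\|_\infty\le2k^2\|P\|_\infty$. This is Markov's polynomial inequality.

**(P2)** Consequently, $P$ has constant sign and $|P|\ge\|P\|_\infty/2$ on some subcube of side $1/(4pk^2)$. In particular, $\|P\|_\infty\le Ck^p\|P\|_2$.

**(P3)** The absolute values of the coefficients of $P$ sum to at most $C^k\|P\|_\infty$. This follows from Lagrange interpolation at equally spaced nodes in each variable.

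Let $\omega_k(s)=\sum_{j\le k}(-\gamma s^2)^j/j!$ and

$$U_A^k=\Big\{P(z_A)\prod_{j\in A}\omega_k(z_j):\deg P\le k\Big\}.$$

This space has dimension $\binom{k+|A|}{|A|}$, and $U_\emptyset^k$ consists of the constants.

**Lemma 1** *Every $K_A(t,\cdot)$ is uniformly within $C^k/k!$ of $U_A^k$. In particular, it is within $\tau$ of $\mathcal P_{q/4}$ and within $n^{-a}$ of $\mathcal P_{\log n}$.*

**Proof.** Write $K_A(t,z)=e^{-\gamma|t|^2}e^{2\gamma t\cdot z_A}\prod_{j\in A}e^{-\gamma z_j^2}$. Replace each exponential involving $z$ by the first $k+1$ terms of its series. The last statement follows from $U_A^k\subset\mathcal P_{(2D+1)k}$. □

**Lemma 2** *With probability tending to one, the following hold.*

*(a) $c\sqrt n\|P\|_2\le\|P\|\le C\sqrt n\|P\|_2$ for all $P\in\mathcal P_q$.*

*(b) $\|P\|_\infty\le(1+o(1))\max_i|P(z_i)|$ for all $P\in\mathcal P_q$.*

*(c) Every combination $u=\sum\alpha_xx$ of at most $m$ features satisfies $\|u\|_\infty\ge n^{-Cm}|\alpha|_1$.*

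**Proof.** Let $\varphi_1,\dots,\varphi_J$ be an $L^2$ orthonormal basis of $\mathcal P_q$. Both $J$ and $\|\varphi_j\|_\infty$ are at most $q^C$. By Chebyshev's inequality, the matrix $(\langle\varphi_j,\varphi_{j'}\rangle/n)$ differs from its mean by $O_P(q^C/\sqrt n)$ in Frobenius norm. This gives (a). With probability tending to one, every point of $Q$ is within $Cn^{-1/(2p)}$ of an input, so (P1) gives (b).

With probability tending to one, the inputs are $n^{-3}$-separated in each coordinate. For (c), first consider a univariate function

$$u(s)=\alpha_*+\sum_{t\in T}\alpha_te^{-\gamma(s-t)^2}$$

with $|u|\le1$ on $[0,1]$, where $T\subset[0,1]$ consists of $m$ such separated points. Put

$$g(s)=e^{\gamma s^2}u(s)=\alpha_*e^{\gamma s^2}+\sum_t\alpha_te^{-\gamma t^2}e^{2\gamma ts}.$$

Let $S$ be the shift by $1/(2m)$, and let $w_t=e^{\gamma t/m}$. On $[0,1/2]$, the function $\prod_t(S-w_t)g$ is bounded by $C^m$. It equals $\alpha_*e^{\gamma s^2}G(e^{\gamma s/m})$, where $G$ is a polynomial of degree $m$ with leading coefficient $e^{\gamma/4}$. A monic polynomial of degree $m$ reaches $(L/4)^m$ in absolute value on any interval of length $L$. Hence $|\alpha_*|\le(Cm)^m$.

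Next apply $\prod_{t'\ne t}(S-w_{t'})$ to $g-\alpha_*e^{\gamma s^2}$ at $s=0$. Since $|w_t-w_{t'}|\ge\gamma n^{-3}/m$, we get $|\alpha_t|\le n^{Cm}$. The features are distinct products of these univariate functions, so applying the bound one variable at a time proves (c). □

Let $V\subset\mathbb R^n$ be the space of vectors given by $\mathcal P_q$, and let $\Pi$ be the orthogonal projection onto $V$. For $u$ as in (c), Lemmas 1 and 2 and (P2) give $\tilde u\in\mathcal P_q$ with

$$\|u-\tilde u\|_\infty\le\tau|\alpha|_1,\qquad\|\tilde u\|_2\ge n^{-Cm}|\alpha|_1,\qquad\|\Pi u\|\ge n^{-Cm}|\alpha|_1.\tag{3}$$

The next lemma shows that a perturbation of size $\tau$ makes the law of $\Pi y$ smooth on the far larger scale $q^{-C}$. The constant direction is excluded because $\sum_i y_i$ is an integer.

**Lemma 3** *There is a set of inputs, of probability tending to one, on which the following holds. There is a random $v\in V$ with $\|v-\Pi y\|\le\tau$ whose law, given the inputs, has a compactly supported $C^1$ density $\rho$ on $V$ satisfying*

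$$\int|\partial_h\rho|\le q^C\|h\|\qquad\text{for all }h\in V\text{ with }h\perp1.$$

**Proof.** Let $r=Jq$. Put $T_j=\langle y,\varphi_j\rangle+\zeta_j$, where the $\zeta_j$ are independent of each other and of the data, and each is a sum of $r+2$ independent uniform variables on $[-\tau,\tau]$. On the event of Lemma 2, define $v\in V$ by $\langle v,\varphi_j\rangle=T_j$. Part (a) gives $\|v-\Pi y\|\le C|\zeta|/\sqrt n\le\tau$.

The map $v\mapsto T$ is a linear bijection. We may therefore work with the density of $T$, still denoted by $\rho$, and the direction $h'=(\langle h,\varphi_j\rangle)_j$. This density is $C^r$. Assume $\|h\|=1$. For $t\in\mathbb R^J$, let $P_t=\sum_j t_j\varphi_j$ and $G_t=\max_j\|\partial_jP_t\|_\infty$. Since $h\perp1$,

$$|t\cdot h'|=|\langle P_t-P_t(0),h\rangle|\le p\sqrt n\,G_t.$$

Let $\chi$ be the conditional characteristic function of $(\langle y,\varphi_j\rangle)_j$. By (A1),

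$$|\chi(t)|\le\prod_i\big[1-c\sin^2(P_t(z_i)/2)\big].$$

Apply (P2) to the derivative attaining $G_t$. On a cube of side $\ell=1/(4pq^2)$, the polynomial $P_t$ is monotone along one axis, with absolute slope between $G_t/2$ and $G_t$. The integral of $\sin^2(s/2)$ over an interval of length $L$ is at least $c\min(L,L^3)$. Changing variables along that axis gives $\int_Q\sin^2(P_t/2)\ge c\ell^{p+2}\min(1,G_t^2)$. Averaging over the inputs, we obtain

$$E|\chi(t)|\le\exp\{-nq^{-C}\min(1,G_t^2)\}.$$

Write $\operatorname{sinc}s=(\sin s)/s$. For all admissible $h$ simultaneously, Fourier inversion bounds $\sup|\partial_{h'}^r\rho|$ by

$$Z=\int(p\sqrt n\,G_t)^r|\chi(t)|\prod_j|\operatorname{sinc}(\tau t_j)|^{r+2}\,dt.$$

If $G_t\le1$, then $(p\sqrt nG_t)^rE|\chi(t)|\le(p^2rq^C)^{r/2}\le q^{Cr}$. If $G_t>1$, we use $G_t\le q^C\max_j|t_j|$ to get

$$(p\sqrt nG_t)^rE|\chi(t)|\prod_j|\operatorname{sinc}(\tau t_j)|^r\le(n/\tau)^re^{-nq^{-C}}\le1.$$

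The remaining factor $\prod_j\operatorname{sinc}^2(\tau t_j)$ has integral at most $(C/\tau)^J\le C^r$. Thus $EZ\le q^{Cr}$, and $Z\le2^rq^{Cr}$ with probability at least $1-2^{-r}$. The support of $\rho$ has volume at most $n^{2J}\le e^r$. On this event, therefore, $\int|\partial_{h'}^r\rho|\le B^r$ with $B=q^C$.

We finish with a Landau–Kolmogorov argument. The function

$$\Phi(s)=\int\operatorname{sign}(\partial_{h'}\rho(T))\,\rho(T+sh')\,dT$$

satisfies $|\Phi|\le1$ and $|\Phi^{(r)}|\le B^r$. Its Taylor polynomial of degree $r-1$ at zero is bounded by $2$ on $[0,1/B]$. By (P1), $\int|\partial_{h'}\rho|=\Phi'(0)\le4r^2B\le q^C$. □

From now on, we condition on inputs satisfying Lemmas 2 and 3, unless stated otherwise. All estimates are uniform over such inputs. For a bounded Lipschitz function $\xi$ on $V$ and $h$ as in Lemma 3, integration by parts gives

$$|E\,\partial_h\xi(v)|\le q^C\|h\|\sup|\xi|.\tag{4}$$

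This replaces Stein's identity. We also have, for every $u\in\mathbb R^n$,

$$|\langle v-y,u\rangle|\le\tau\|u\|+\sqrt n\,\|u-\Pi u\|.\tag{5}$$

**Remark.** Polyanskiy and Sellke (2025) also used a Fourier estimate to rule out degenerate solutions, for mixture models with continuous data. Lemma 3 is quantitative, allows a growing dimension, and holds conditionally on the inputs.

## 4. Sparsity Analysis

**Theorem 1** *Assume (A1) and (A2), and let $0<\varepsilon<1$. With probability tending to one, (1) has a unique minimizer, and*

$$N_A\le(1+\varepsilon)\frac{k_n^D}{D!}\quad\text{if }|A|=D,\qquad N_A\le Ck_n^{|A|}\quad\text{if }|A|<D.$$

We first make the loss strongly convex. Take a nonrandom $\Lambda$ with $1\le\Lambda\le(\log n)^{2p+1}$. Let $b_\Lambda$ be the $C^2$ function which equals $b$ on $[-\Lambda,\Lambda]$ and has constant second derivative outside this interval. Then $e^{-\Lambda}/4\le b_\Lambda''\le1/4$.

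By the *problem at* $w\in\mathbb R^n$, we mean (1) with $b_\Lambda$ and $w$ in place of $b$ and $y$. Its fitted vector $F(w)$ is unique. Let $R(w)=w-b_\Lambda'(F(w))$. We write $F_I$ and $R_I$ when only the features in a set $I$ are allowed.

Adding the optimality inequalities at $w$ and $w'$ gives

$$\langle b_\Lambda'(F_I(w))-b_\Lambda'(F_I(w')),F_I(w)-F_I(w')\rangle\le\langle w-w',F_I(w)-F_I(w')\rangle.\tag{6}$$

Hence $F_I$ is $4e^\Lambda$-Lipschitz. By (5) and Lemma 1, $|\langle v-y,f\rangle|\le n^C\tau$ for all feasible $f$. So (6) gives $\|F_I(v)-F_I(y)\|^2\le e^\Lambda n^C\tau$. It follows that, for all $I$ and all features $x$,

$$\|F_I(v)-F_I(y)\|\le\tau^{1/3},\qquad|\langle x,R_I(v)-R_I(y)\rangle|\le\tau^{1/3}.\tag{7}$$

Let $\mu_l(w)=\max_{x\in\mathcal F_l}|\langle x,R(w)\rangle|$. Any minimizer maximizes $\sum_x c_x\langle x,R(w)\rangle$ under the constraints. Thus every selected feature of block $l$ attains $\mu_l(w)$, some feature of the block is selected if $\mu_l(w)>0$, and

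$$\langle R(w),F(w)\rangle=\sum_l\lambda_l\mu_l(w).\tag{8}$$

The proof rests on two lemmas.

**Lemma 4** *With probability tending to one, every minimizer of the problem at $v$ satisfies the bounds of Theorem 1.*

**Proof.** Let $k=\lceil(1+\varepsilon)k_n\rceil$ and

$$V_0=\sum_{|B|=D}U_B^k+\sum_{0\le|B|<D}U_B^{\bar k}\subset\mathcal P_q.$$

Let $W$ be the orthogonal complement of $V_0$ in $V$, for the inner product of $\mathbb R^n$. Note that $W\perp1$. By Lemma 1 and (2), every feasible $f$ satisfies

$$\|\Pi_Wf\|\le C\sqrt n\Big(\lambda_D\frac{C^k}{k!}+n^a\frac{C^{\bar k}}{\bar k!}\Big)\le n^{-\varepsilon/3}.\tag{9}$$

Fix $A$. Integrating out the variables outside $A$ maps $U_B^j$ into $U_{A\cap B}^j$. Let $d_A$ be the dimension of the image of $V_0$. Then $d_A\le k^D/D!+Ck_n^{D-1}$ if $|A|=D$, and $d_A\le Ck_n^{|A|}$ otherwise. In both cases, $d_A=o(m)$.

Suppose a minimizer selects at least $d_A+2$ kernels of $A$. Some nontrivial combination $u=\sum\alpha_xx$ of $d_A+2$ of them is $L^2$ orthogonal to $V_0$ and satisfies $\sum\operatorname{sign}(c_x)\alpha_x=0$, since these are $d_A+1$ linear conditions. By (3), the $L^2$ distance from $\tilde u$ to $V_0$ is at least $\|\tilde u\|_2/2$. Lemma 2(a) and (3) then give $\|\Pi_Wu\|\ge c\|u\|>0$. Normalize so that $\|u\|=1$.

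The vector $F(v)+su$ is feasible for all small $|s|$, so $\langle R(v),u\rangle=0$. The convex function

$$\psi(w)=\max_{f\text{ feasible}}\Big\{\langle w,f\rangle-\sum_ib_\Lambda(f_i)\Big\}$$

has gradient $F(w)$. Inserting $f=F(v)+4s\langle h,u\rangle u$ and using $b_\Lambda''\le1/4$, we get

$$\psi(v+sh)\ge\psi(v)+s\langle h,F(v)\rangle+2s^2\langle h,u\rangle^2$$

for small $|s|$. The restriction of $F$ to $V$ is Lipschitz, so it is almost surely differentiable at $v$. Hence $\langle h,\partial_hF(v)\rangle\ge4\langle h,u\rangle^2$ for $h\in V$.

Let $(h_j)$ be an orthonormal basis of $W$. The sum $\sum_j\langle h_j,\partial_{h_j}F(v)\rangle$ is nonnegative by (6), and it is at least $4c^2$ on the event under consideration. By (4) and (9), its expectation is at most $q^Cn^{-\varepsilon/3}$. The event therefore has probability tending to zero. Replacing $\varepsilon$ by a smaller number completes the proof. □

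The next lemma is a gap argument of the kind used by Beier and Vöcking (2006).

**Lemma 5** *With probability tending to one, the problems at $v$ and at $y$ have unique minimizers, and these select the same kernels. Moreover, every unselected kernel $x\in\mathcal F_l$ satisfies $|\langle x,R(v)\rangle|<\mu_l(v)$.*

**Proof.** Fix a set $I\ni1$ of fewer than $m$ features, a feature $x\notin I$, and $x'\in I\cup(-I)\cup\{0\}$. Let $h$ be the unit vector along the part of $\Pi x$ orthogonal to $\Pi(\operatorname{span}I)$. Then $h\in V$, $h\perp I$, and $\langle h,x\rangle\ge n^{-Cm}$ by (3).

Along any line in direction $h$, $F_I$ is constant. Thus $\langle x-x',R_I\rangle$ is affine on the line with slope $\langle h,x\rangle$, and it lies in $[-\delta,\delta]$ on an interval of length at most $2\delta n^{Cm}$. The maximum of $\rho$ on a line is at most the integral of $|\partial_h\rho|$ over that line. Fubini's theorem and Lemma 3 give

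$$\Pr\big(|\langle x-x',R_I(v)\rangle|\le\delta\big)\le\delta n^{Cm}.$$

There are at most $n^{Cm}$ triples $(I,x,x')$. By a union bound and (7), with probability tending to one,

$$|\langle x-x',R_I(w)\rangle|>\delta/2\quad\text{for all triples and }w\in\{v,y\}.\tag{10}$$

Let $\{w,w'\}=\{v,y\}$. Suppose that the selected features of a minimizer at $w$, together with $1$, form a set $I$ with $|I|<m$. Then $R(w)=R_I(w)$. Each block $l\ge1$ contains a kernel outside $I$, so (10) with $x'=0$ gives $\mu_l(w)>0$. Hence $\mu_l(w)$ is attained in $I$. Using (10) again,

$$|\langle x,R(w)\rangle|<\mu_l(w)-\delta/2\qquad\text{for }x\in\mathcal F_l\setminus I.$$

By (7), also $|\langle x,R(w')\rangle|<\mu_l(w')$. Thus every minimizer at $w$ or $w'$ is supported in $I$.

Lemma 4 allows us to apply this with $w=v$, and its conclusion then allows $w=y$. So the selected kernels coincide. Uniqueness follows because the vectors in $I$ are linearly independent by (3). □

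**Proof of Theorem 1.** Take $\Lambda=(\log n)^{2p+1}$. It suffices to show that, with unconditional probability tending to one, every solution $\hat f$ of (1) has $\|\hat f\|_\infty<\Lambda$. Such a solution is a local, hence global, minimizer of the problem at $y$, and Lemmas 4 and 5 apply.

By Lemma 1, $\hat f$ is uniformly within $C$ of some $P\in\mathcal P_{\log n}$. Partition $Q$ into congruent cells of side of order $(\log n)^{-2}$, small enough that the cube in (P2) contains a cell. By Chebyshev's inequality, with probability tending to one, every cell contains at least $cn(\log n)^{-2p}$ observations of each label.

The loss is nonnegative, at least $f(z_i)$ when $y_i=0$, and at least $-f(z_i)$ when $y_i=1$. Comparing $\hat f$ with the zero function gives

$$n\log2\ge cn(\log n)^{-2p}\big(\|P\|_\infty/2-C\big).$$

Hence $\|\hat f\|_\infty\le C(\log n)^{2p}<\Lambda$. □

**Remark.** Smoothness of the kernel alone does not force sparsity. Consider a single second order interaction without lower order terms, with $n$ inputs equally spaced on a circle and all $y_i=1$. The minimizer is nonzero, and it is unique because the kernel matrix is positive definite. By symmetry, all $n$ kernels are selected.

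## 5. The Exact Count

**Theorem 2** *Assume (A1)–(A3). For every component $A$ with $|A|=D$,*

$$\frac{N_A}{k_n^D}\longrightarrow\frac1{D!}\qquad\text{in probability.}$$

In this section, we take the constant value $\Lambda=\|f_0\|_\infty+1$. Then $b_\Lambda''\ge c$ and $b_\Lambda'(f_0)=\pi$. Define $\eta_A(t)=\langle K_A(t,\cdot),R(y)\rangle$. The next two lemmas show that the residual nearly vanishes on a large subspace.

**Lemma 6** *With probability tending to one, $\max_i|F(y)_i-f_0(z_i)|\le q^C/\sqrt n$, and $\sup_t|\eta_A(t)|\le q^C/\lambda_D$ whenever $|A|=D$.*

**Proof.** Comparison with the zero function gives $\|F(y)\|\le C\sqrt n$, so $\|R(y)\|\le C\sqrt n$. By Lemma 1 and the symmetry of the kernel, $\eta_A$ is within $Cn\tau$ of a polynomial of degree at most $q$. Lemma 2(b) gives

$$\sup_t|\eta_A(t)|\le(1+o(1))\mu_{|A|}(y)+Cn\tau.\tag{11}$$

Put $M=\sum_l\lambda_l\mu_l(y)$ and $\Delta=F(y)-f_0$. By (A3) and (11), $\langle R(y),f_0\rangle\le(\theta+o(1))M+1$. Together with (8), this gives

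$$cM-1\le\langle R(y),\Delta\rangle\le\langle y-\pi,\Delta\rangle-c\|\Delta\|^2.$$

By Lemma 1, the entries of $\Delta$ are within $n^C\tau$ of those of some $P\in\mathcal P_q$. Hence $\langle y-\pi,\Delta\rangle\le\|\Pi(y-\pi)\|\|\Delta\|+1$. Since $E\|\Pi(y-\pi)\|^2\le J$, we get $M+\|\Delta\|^2\le q^C$ with probability at least $1-1/q$.

The first claim follows by applying (P2) and Lemma 2(a) to $P$. The second follows from (11). □

**Lemma 7** *Let $0<\varepsilon<1$ and $k=\lfloor(1-\varepsilon)k_n\rfloor$. There is a subspace $\mathcal E\subset\mathbb R^n$, not depending on the outputs, with*

$$\dim\mathcal E\ge\binom pD\frac{k^D}{D!}-Ck^{D-1}.$$

*Every $u\in\mathcal E$ is within Euclidean distance $n^C\tau\|u\|$ of $\mathcal P_{q/2}$. On the event of Lemma 6, it also satisfies $|\langle u,R(v)\rangle|\le n^{-\varepsilon/3}\|u\|$.*

**Proof.** For $|A|=D$, let $\mathcal E_A$ consist of the functions $e^{-\gamma|z_A|^2}P_A(z_A)$, with $\deg P_A\le k$, whose integral over each single variable in $A$ vanishes. These requirements amount to at most $Ck^{D-1}$ linear conditions. The spaces $\mathcal E_A$ are mutually $L^2$ orthogonal. Let $\mathcal E$ be their sum.

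Take $u\in\mathcal E$ with $\|u\|_2=1$. By (P2) and (P3), the absolute coefficients of each $P_A$ sum to at most $C^k$. Since $e^{-\gamma|z_A|^2}=K_A(0,z)$, Lemma 1 places $u$ uniformly within $C^k\tau$ of $\mathcal P_{q/2}$. Lemma 2(a) gives $\|u\|\ge c\sqrt n$. In particular, evaluation at the inputs preserves the dimension of $\mathcal E$.

Expanding the kernel over multi-indices $\sigma$, we have

$$e^{\gamma|t|^2}\eta_A(t)=\sum_\sigma\frac{(2\gamma)^{|\sigma|}}{\sigma!}M_\sigma t^\sigma,\qquad M_\sigma=\langle e^{-\gamma|z_A|^2}z_A^\sigma,R(y)\rangle.$$

The terms of degree above $\bar k$ contribute at most $nC^{\bar k}/\bar k!\le1/\lambda_D$. By Lemma 6, the remaining polynomial is bounded by $q^C/\lambda_D$. Since $k\le\bar k$, (P3) gives $|M_\sigma|\le n^{o(1)}k!/\lambda_D$ for $|\sigma|\le k$. Therefore, by (2),

$$\frac{|\langle u,R(y)\rangle|}{\|u\|}\le\frac{n^{o(1)}k!}{\lambda_D\sqrt n}\le n^{-\varepsilon/2+o(1)}.$$

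By (5) and (7), replacing $y$ by $v$ changes the left side by at most $C\tau^{1/3}$. □

**Proof of Theorem 2.** Let $\mathcal G$ be the intersection of the events of Lemmas 5 and 6. On $\mathcal G$, let $I$ consist of $1$ and the selected kernels. The entries of $F(y)$ lie in $(-\Lambda,\Lambda)$, so the minimizer at $y$ also solves (1). By the uniqueness in Theorem 1, $|I|=1+\sum_AN_A$ with probability tending to one.

Let $H_0=\operatorname{diag}\,b''(f_0(z_i))$ and $\langle u,u'\rangle_0=\langle u,H_0u'\rangle$. Take $u\in\mathcal E$ with $\|u\|_0=1$ and $\langle u,1\rangle_0=0$, and put $h=\Pi H_0u$. Then $h\perp1$. By the Weierstrass theorem, $b''(f_0)$ is uniformly within $o(1)$ of $\mathcal P_{q/2}$. Lemma 7 therefore gives

$$\|h-H_0u\|=o(1).$$

Here and below, $o(1)$ is uniform in $u$.

Let $g=\partial_hF(v)$ and $H=\operatorname{diag}\,b_\Lambda''(F(v)_i)$. The function $\xi(w)=\langle u,R(w)\rangle$ is $C$-Lipschitz, and almost surely

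$$\partial_h\xi(v)=\langle u,h\rangle-\langle u,Hg\rangle=1+o(1)-\langle u,Hg\rangle.$$

Truncate $\xi$ at $\pm n^{-\varepsilon/4}$. By (4), the derivative of the truncated function has expectation $o(1)$. This derivative is bounded by $C$, and on $\mathcal G$ it equals $\partial_h\xi(v)$ by Lemma 7. Hence

$$E\big[1_{\mathcal G}\langle u,Hg\rangle\big]=1+o(1).\tag{12}$$

On $\mathcal G$, Lemma 6 and (7) give $\|H-H_0\|=o(1)$. By (6), $\langle g,Hg\rangle\le\langle g,h\rangle$, so $\|g\|_0\le1+o(1)$. The strict inequalities in Lemma 5 persist near $v$, so $g\in\operatorname{span}I$. Let $\Pi_I$ be the $\langle\cdot,\cdot\rangle_0$ orthogonal projection onto this span. Then

$$\langle u,Hg\rangle\le\|\Pi_Iu\|_0+o(1)\qquad\text{on }\mathcal G.$$

By (12) and Jensen's inequality, $E[1_{\mathcal G}\|\Pi_Iu\|_0^2]\ge1-o(1)$.

Choose a $\langle\cdot,\cdot\rangle_0$ orthonormal family $u_1,\dots,u_d$ of such vectors, with $d=\dim\mathcal E-1$. The variable $X=1_{\mathcal G}\sum_j\|\Pi_Iu_j\|_0^2$ satisfies $X\le d$ and $EX\ge(1-o(1))d$. Thus $X/d\to1$ in probability. On $\mathcal G$, we also have $X\le\operatorname{rank}\Pi_I\le|I|$. Consequently, with probability tending to one,

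$$\sum_AN_A\ge(1-\varepsilon)^{D+1}\binom pD\frac{k_n^D}{D!}.$$

By Theorem 1, the lower order components contribute $o_P(k_n^D)$, and each of the $\binom pD$ others contributes at most $(1+o_P(1))k_n^D/D!$. Since $\varepsilon$ is arbitrary, each of these must attain its bound. □

**Remark.** Condition (A3) cannot simply be omitted. Let $D<p$, let the inputs be uniform, and let $\pi$ equal $3/4$ when the first coordinate is below $1/2$ and $1/4$ otherwise. Then $E[(y-1/2)K_A(t,z)]$ vanishes if $1\notin A$, and it is positive near $t=0$ if $1\in A$. The residuals differ from $y_i-1/2$ by at most $\sum_l\lambda_l/4$. For small fixed bounds, the uniform law of large numbers shows that, with probability tending to one, no kernel with $1\notin A$ attains the maximal correlation in its block. Thus $N_A=0$ for these components.

## 6. Discussion

We have shown that likelihood basis pursuit with a Gaussian kernel selects polylogarithmically many kernels, and we have found the leading constant. In Example 2, under (A3) and with fixed bounds, every interaction receives

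$$\Big(\frac18+o_P(1)\Big)\Big(\frac{\log n}{\log\log n}\Big)^2$$

kernels. The constant does not depend on the kernel scale, the bounds, the input density or the true function.

In this regime the fit has very few coefficients, yet it contains every interaction, even for pure noise. An interaction can therefore be removed only by bounds for which (A3) fails, or by a further step such as the thresholding of component norms used by Zhang et al. (2004). This does not conflict with the sparse fit of Kim and Kim (2004), which was obtained at a finite sample size, with cross-validated bounds and finitely many iterations. Our results are asymptotic and concern the exact minimizer.

Two questions remain. For components of order below $D$, we have only an upper bound. When (A3) fails, Theorem 1 still applies, but we do not know the exact count in general.

## References

Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, *35*, 855–881.

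Gunn, S. R., & Kandola, J. S. (2002). Structural modelling with sparse kernels. *Machine Learning*, *48*.

Han, Y., Shen, Y., & Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Janz, D., Akhavan, A., & Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

Kim, Y., & Kim, J. (2004). Gradient LASSO for feature selection. *Proceedings of the 21st International Conference on Machine Learning*.

Meyer, M., & Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, *28*, 1083–1104.

Polyanskiy, Y., & Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: Certified computation and generic behavior. arXiv:2503.20193.

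Polyanskiy, Y., & Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Shi, L., Huang, X., Feng, Y., & Suykens, J. A. K. (2019). Sparse kernel regression with coefficient-based $\ell_q$-regularization. *Journal of Machine Learning Research*, *20*, 1–44.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, *9*, 1135–1151.

Steinwart, I. (2003). Sparseness of support vector machines. *Journal of Machine Learning Research*, *4*, 1071–1105.

Tibshirani, R. J., & Taylor, J. (2012). Degrees of freedom in lasso problems. *Annals of Statistics*, *40*, 1198–1232.

Zhang, H. H., Wahba, G., Lin, Y., Voelker, M., Ferris, M., Klein, R., & Klein, B. (2004). Variable selection and model building via likelihood basis pursuit. *Journal of the American Statistical Association*, *99*, 659–672.

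Zou, H., Hastie, T., & Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Annals of Statistics*, *35*, 2173–2192.
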